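\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\hc}{\hat{c}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\reg}{\mathit{reg}}
\newcommand{\val}{\mathit{val}}
\newcommand{\gap}{\mathit{gap}}

\begin{document}

\title{Compromise Solutions for the Euclidean Traveling Salesman Problem with Variable-Sized Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The min-max regret version of an NP-hard problem cannot be approximated within any factor, because its cost intervals may be single points. Under variable-sized uncertainty, every cost may deviate by the same fraction of its nominal value, and this argument covers only the size zero. We ask whether a positive size removes the obstacle.

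For the traveling salesman problem in the Euclidean plane, it does. For all fixed $\eps,\la_0>0$, we compute in quasi-polynomial time one tour whose regret is within a factor $2+\eps$ of the minimum for every size $\la\ge\la_0$. The same factor holds for the compromise objective, which averages the regret over sizes. In particular, instances that are $\gamma$-stable in the sense of Bilu and Linial can be solved exactly in quasi-polynomial time for every $\gamma>1$. The known algorithm requires $\gamma\ge 1.8$. The result is specific to the plane. In three dimensions, no approximation factor is possible for some constant positive size, unless NP has randomized quasi-polynomial algorithms.
\end{abstract}

\section{Introduction}

In min-max regret optimization, each cost lies in an interval, and one seeks a solution whose worst loss against the best solution in hindsight is small. An optimal solution for the midpoint costs has at most twice the minimum regret \cite{kz06}. If the nominal problem is NP-hard, this guarantee is out of reach. In fact, no factor can be guaranteed, since for intervals of width zero only an optimal solution has regret zero (see, e.g., \cite{kz26}). Work on the traveling salesman problem (TSP) has therefore turned to exact and heuristic methods \cite{mbmg}, or to weaker guarantees. Ganesh, Maggs and Panigrahi \cite{gmp} find, in any graph, a closed walk whose cost in each scenario is at most $4.5$ times the optimum of that scenario plus $3.75$ times the minimum regret.

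Chassein and Goerigk \cite{variable,compromise} proposed to leave the size of the uncertainty open. In their model each cost deviates from its nominal value by a fraction of at most $\la$, and a \textit{compromise solution} minimizes the average regret over $\la$. They studied selection, spanning trees and shortest paths, whose nominal versions are easy. For hard nominal problems, their model raises a different question. The argument above applies only to $\la=0$, which contributes nothing to the average. Can the regret be approximated once the uncertainty has a positive size?

\smallskip

We answer this question for the Euclidean TSP, which is NP-hard already in the plane \cite{papa}. In the plane, the factor $2+\eps$ can be achieved in quasi-polynomial time, for all sizes above any fixed $\la_0>0$ and for the compromise objective (Theorem~\ref{th:main}). Up to $\eps$, this is the guarantee that \cite{kz06} obtains from an exact solver. In $\R^3$, every factor remains hard for a constant positive size (Theorem~\ref{th:hard}). The approximation schemes of Arora \cite{arora} and Mitchell \cite{mitchell} do not give such a guarantee. Their error is a fraction of the tour length, whereas the minimum regret may be zero. Note also that Arora's scheme works in $\R^3$.

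The case of regret zero has been studied under the name of stability \cite{bl}. Mihal\'ak et al.\ \cite{mssw} solve $1.8$-stable instances of the metric TSP in polynomial time, and we know of no better bound for the plane, even for quasi-polynomial time. We lower it to $1+\eps$ at the price of such a running time. Algorithms for $(1+\eps)$-stable instances were known for problems without a connectivity constraint, such as $k$-means in fixed dimension \cite{fks} and independent set in planar graphs \cite{aabcd}.

Our main tool is an improvement step. Given a tour $x$, it finds a tour that is longer than an optimal tour $y$ only by a small fraction of the length of the \emph{symmetric difference} of $x$ and $y$ (Theorem~\ref{th:improve}). Guarantees of this form, and their iteration, are familiar from certified algorithms \cite{mm} and from \cite{fks,gmp}. The difficulty for tours is that $x$ and $y$ may share very long paths. These paths cost too much to duplicate, and they make distant changes depend on each other. We cut them by a few small boxes, chosen as an $\eps$-net \cite{hw}, and then separate the instance along paths of $x$ itself. The recursion over guessed separators follows Adamaszek and Wiese \cite{aw}. Paying for line segments to decouple their two sides goes back to \cite{karp,arora,mitchell}.

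Section~\ref{sec:var} fixes the notation. Section~\ref{sec:comp} gives a condition under which a tour has small regret. We show how to meet it in the plane in Section~\ref{sec:plane}, and prove hardness for three dimensions in Section~\ref{sec:space}. Open questions are collected in Section~\ref{sec:conc}.

\section{Variable-Sized Uncertainty}\label{sec:var}

We are given $n\ge4$ distinct points with integer coordinates, called cities, of total encoding length $L$. Let $\X$ be the set of tours, i.e., of Hamiltonian cycles in the complete graph on the cities, viewed as edge sets. The nominal cost $\hc_e\ge 1$ of an edge is its Euclidean length, and $\hc(x)=\sum_{e\in x}\hc_e$. We fix a shortest tour $\hat{x}$ and write $\gap(x)=\hc(x)-\hc(\hat x)$.

As in \cite{compromise}, the uncertainty set of size $\la\in[0,1]$ is $\cU(\la)=\prod_e[(1-\la)\hc_e,(1+\la)\hc_e]$. The regret of a tour is
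\begin{equation}\label{eq:reg}
\reg(x,\la)=\max_{c\in\cU(\la)}\max_{y\in\X}\big(c(x)-c(y)\big)=\max_{y\in\X}\big(\hc(x)-\hc(y)+\la\,\hc(x\sd y)\big),
\end{equation}
where $\sd$ denotes the symmetric difference. Let $\reg^*(\la)=\min_{x\in\X}\reg(x,\la)$. For a weight function $w\ge0$, normalized so that $\int_0^1w(\la)\,d\la=1$, the compromise problem is
\[ \min_{x\in\X}\ \val(x),\qquad \val(x)=\int_0^1 w(\la)\,\reg(x,\la)\,d\la. \tag{C} \]
We call $\int_0^1\la w(\la)\,d\la$ the \textit{mean size}. For the standard choice $w=1$ it is $1/2$.

An instance is \textit{$\gamma$-stable} if $\hat x$ remains the unique optimal tour whenever each edge cost is multiplied by its own factor from $[1,\gamma]$. In this case $\reg^*(\la)=0$ for $\la=(\gamma-1)/(\gamma+1)$, and only $\hat x$ attains this value.

\section{Compromise Solutions without an Exact Nominal Solver}\label{sec:comp}

If two nearly optimal tours are far apart, then every tour has a large regret, and an error in the nominal problem can be tolerated. The next lemma combines this observation with the midpoint argument of \cite{kz06}.

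\begin{lemma}\label{lem:regret}
Let $\eps,\la_0\in(0,1]$ and $\beta=\eps\la_0/6$. Let $x,z,z'$ be tours whose gaps are all at most $\beta\,\hc(z\sd z')$. Then every probability measure $\mu$ on $[0,1]$ with mean at least $\la_0$ satisfies
\[ \int\reg(x,\la)\,d\mu\le(2+\eps)\int\reg^*(\la)\,d\mu. \]
\end{lemma}
\begin{proof}
Put $d=\hc(z\sd z')$, and let $u$ be a tour of minimum regret for the size $\la$. Evaluate \eqref{eq:reg} for $u$ at $y=z$ and at $y=z'$. As $\hc(u\sd z)+\hc(u\sd z')\ge d$, we get $2\reg^*(\la)\ge(\la-2\beta)d$. Hence $\int\reg^*(\la)\,d\mu\ge\la_0d/3$. Moreover, for every tour $y$,
\begin{align*}
\hc(x)-\hc(y)+\la\hc(x\sd y)\le{}&\big(\hc(u)-\hc(y)+\la\hc(u\sd y)\big)\\
&+\big(\hc(u)-\hc(x)+\la\hc(u\sd x)\big)+2\big(\hc(x)-\hc(u)\big).
\end{align*}
So $\reg(x,\la)\le2\reg^*(\la)+2\gap(x)\le 2\reg^*(\la)+\eps\la_0d/3$. Integrating gives the claim.
\end{proof}

\section{Compromise Solutions in the Plane}\label{sec:plane}

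In Sections~\ref{sec:form} to \ref{sec:improve} we construct the improvement step. There, the cities have rational coordinates, no three of them are collinear, and $\ell$ denotes Euclidean length. We are given an accuracy $\alpha\in(0,1]$ and a tour $x$ without crossings. For the analysis we fix another tour $y\ne x$ without crossings, which the algorithm does not know. Let $W=\ell(x\sd y)$ and $q=\lceil\log_2(n/\alpha)\rceil$.

\subsection{Problem Formulation}\label{sec:form}

Let $\sigma$ be the largest Manhattan length of an edge in $x\sd y$, so that $\sigma\le2W$. The algorithm tries all of the fewer than $n^2$ candidates for $\sigma$. Put $\eta=\sigma/M$ with $M=2^{\kappa_0q}$, for an integer constant $\kappa_0$ chosen below. A \textit{grid line} is a horizontal or vertical line whose coordinate is a multiple of $\eta$ and which passes within distance $2\sigma$ of a city. A \textit{box} is a rectangle with sides on grid lines.

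Draw all grid lines, the vertical lines through the cities, and all segments between two cities. Clip the drawing to the largest box. This gives a connected plane graph $G=(V,E)$ with $N=|V|=2^{\mathcal{O}(\kappa_0q)}$ vertices. The tours $x$ and $y$ become simple cycles $T$ and $Y$ of $G$.

We round the length of each edge $e\in E$ up to a rational number $c_e\le\frac43\ell(e)$, so finely that no tour gains more than $\alpha$ in length. Polynomially many bits suffice. Each edge of $T\sd Y$ lies in a grid cell of side $\eta$, and so has $c_e\le2\eta$.

For a multiset $f$ of edges, let $\partial f$ be its set of vertices of odd degree. Sums of edge sets are taken as multisets. For $Z\subseteq E$, let $c_Z$ be the cost function that is zero on $Z$ and equals $c$ elsewhere. A cheapest edge set $J$ with prescribed $\partial J$, called a \textit{join}, can be found in polynomial time \cite{ej}.

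Fix a city $r$. Given a set $Z$ of edges that have been paid for, put $X=V(Z)\cup\{r\}$. The components of the graph $(X,Z)$ are called \textit{holes}. The vertices of $X$ cut the cycle $T$ into \textit{wires}. Thus a wire is a path in $T$, possibly closed, with its ends in $X$ and its interior vertices outside $X$.

A \textit{subproblem} $I=(Z,F,U,S,D,A)$ consists of such a set $Z$ and of
\begin{itemize}
\item a set $F\subseteq T$ of \textit{frozen} edges, each component of which meets $X$,
\item a union $U\subseteq T\setminus Z$ of wires,
\item a set $S\subseteq V$ of parity defects,
\item a partition $D$ of $X$ into unions of holes, and a union $A\subseteq X$ of holes.
\end{itemize}
The cities that are interior vertices of wires in $U$ are called \textit{open}. A \textit{solution} of $I$ is a multiset $f$ of edges of $G$ with the following properties.
\begin{itemize}
\item[(F1)] $\partial f=\partial U\sd S$.
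\item[(F2)] In the graph $f\cup Z\cup F$, any two vertices in the same class of $D$ are connected, and every open city is connected to a vertex of $A$.
\end{itemize}
Its cost is $c_Z(f)$. The \textit{root} subproblem has $Z=F=S=\emptyset$, $U=T$ and $A=\{r\}$. Its solutions are the multigraphs with even degrees that connect all cities. Each of them can be shortcut to a tour whose length is at most its cost.

For the analysis, we measure the distance of a solution from $U$ by its set of \textit{changed} edges,
\[ R(f)=\{e\in E\setminus Z:\ e\text{ has odd multiplicity in }f+U\}. \]
We call $f$ \textit{tame} if all its edges lie in $U\cup Z\cup Y$ and $R(f)\subseteq T\sd Y$. The cycle $Y$ is a tame solution of the root.

\begin{lemma}\label{lem:base}
A subproblem with at most $h$ holes and no open city can be solved optimally in time $N^{\mathcal{O}(h)}L^{\mathcal{O}(1)}$.
\end{lemma}
\begin{proof}
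Contract each component of $(X\cup V(F),Z\cup F)$ to a terminal. There are at most $h$ terminals. An optimal solution contains a forest that connects the same pairs of terminals and whose leaves are terminals. Cutting this forest at terminals and branch vertices gives at most $2h$ paths of $G$. Replace each of them by a $c_Z$-shortest path with the same ends, and replace the rest of the solution by a cheapest join. This preserves (F1) and (F2) and does not increase the cost. So it suffices to try all lists of at most $2h$ vertex pairs.
\end{proof}

\subsection{Splitting a Subproblem}\label{sec:split}

We use the following result.

\begin{theorem}[\cite{abfkn}]\label{th:tw}
There is a constant $\kappa_1\ge1$ such that every planar graph with a dominating set of at most $h$ vertices has treewidth less than $\kappa_1\sqrt h$.
\end{theorem}

Recall also that a vertex-weighted graph of treewidth less than $k$ has a set of at most $k$ vertices whose removal leaves two parts with no edge between them, each with at most $2/3$ of the total weight \cite[Chapter 7]{cygan}. Our parameters are
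\begin{gather*}
t=\lceil\log_{3/2}n\rceil,\qquad m=\lceil \kappa_2t^3(\ln N)^2/\alpha^2\rceil,\qquad \delta=2(\ln N)/m,\\
h=1+tm,\qquad k=\lceil \kappa_1\sqrt h\rceil,\qquad p=\lceil160\,tm/\alpha\rceil.
\end{gather*}
We have $k\delta=\mathcal{O}(\sqrt{t/m}\,\ln N)$ and $m=\mathcal{O}(\kappa_2\kappa_0^2q^5/\alpha^2)$. Hence we can choose first $\kappa_2$ and then $\kappa_0$ so large that
\begin{equation}\label{eq:par}
k\delta\le\frac{\alpha}{16t}\qquad\text{and}\qquad M\ge\frac{320\,ntm}{\alpha}.
\end{equation}

Let $I$ be a subproblem with at least one open city and at most $h-m$ holes. Its \textit{median line} is a vertical line through an open city with at most half of the open cities strictly on either side. A \textit{split} of $I$ consists of four choices.

\begin{enumerate}
\item \textit{Choose at most $m$ boxes.} Let $Z'$ consist of $Z$, the boundaries of the boxes, and the parts of the median line inside the boxes. Put $X'=V(Z')\cup\{r\}$. Each box adds at most one hole. From now on, holes refer to $Z'$, and wires are those in $U\setminus Z'$ with respect to $X'$.

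Apart from its ends, a wire avoids all box boundaries. If it lies inside some box, it also avoids the median line, and we call it \textit{left} or \textit{right} accordingly. All other wires are \textit{outer}. We classify the single edges in $E\setminus Z'$ in the same way. At a vertex outside $X'$, all edges have the same type. Let $U_1$ and $U_2$ be the unions of the left and of the right wires.

\item \textit{Choose at most $k$ outer wires to be frozen.} Let $F^+$ be their union, and put $F'=F\cup F^+$.

\item \textit{Divide the remaining outer wires into $U_3$ and $U_4$, keeping neighbors together.} To define neighbors, contract a fixed spanning tree of each hole. This puts the ends of the outer wires at that hole in a cyclic order. Two outer wires are \textit{neighbors} if they have consecutive ends in such an order. Deleting the frozen wires cuts the cyclic orders into at most $h+2k$ intervals. So there are at most $2^{h+2k}$ possible divisions.

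\item \textit{Choose the remaining data of the four children} $I_i=(Z',F',U_i,S_i,D_i,A')$, subject to $|S_i|\le|S|+2p+h$.
\end{enumerate}
We require that each child has at most $2/3$ of the open cities of $I$.

Solutions $f'_1,\dots,f'_4$ of the children are \textit{merged} as follows. Take their sum, add $F^+$, and add a $c_{Z'}$-cheapest join $J$ that restores (F1) for $I$. Then set the multiplicity of every edge in $Z'\setminus Z$ to one or two, keeping its parity. The result costs at most
\begin{equation}\label{eq:merge}
\sum_{i=1}^4c_{Z'}(f'_i)+c(F^+)+c_{Z'}(J)+2c(Z'\setminus Z).
\end{equation}
Note that $\partial J$ depends only on the split, because (F1) prescribes each $\partial f'_i$.

\subsection{Structure of Tame Solutions}\label{sec:structure}

We now show that some split loses only a small fraction of the length of the changed edges.

\begin{lemma}\label{lem:split}
Let $I$ be as in Section~\ref{sec:split}, let $f$ be a tame solution of $I$, and put $\rho=c(R(f))$. There are a split of $I$ and tame solutions $f_i$ of its children with the following properties. The sets $R(f_i)$ are disjoint subsets of $R(f)$. Merging arbitrary solutions $f'_i$ of the children gives a solution of $I$ of cost at most
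\[ c_Z(f)+\sum_{i=1}^4\big(c_{Z'}(f'_i)-c_{Z'}(f_i)\big)+\frac{\alpha}{4t}\Big(\rho+\frac{\sigma}{n}\Big). \]
\end{lemma}
\begin{proof}
\textit{Step 1: Cutting the changed edges into strands.}
Write $R=R(f)$. By (F1), $\partial R\subseteq X\cup S$. So $R$ is an edge-disjoint union of cycles and of paths with ends in $X\cup S$. Walk along each of them, and begin a new piece as soon as the current one is longer than $\rho/p$. We call the pieces \textit{strands}. Each has length at most $\rho/p+2\eta$. Fewer than $p$ strands are longer than $\rho/p$. Let $Q$ be the set of their ends. Then $|Q|\le2p$, and
\begin{equation}\label{eq:strands}
\partial R'\subseteq X\cup S\cup Q\quad\text{for every union $R'$ of strands.}
\end{equation}

\textit{Step 2: Choosing the boxes.}
The \textit{load} of a path in $T$, possibly closed, is the total length of the strands that share a vertex with it. If $R=\emptyset$, we choose no box. Otherwise, draw $m$ strands independently, with probabilities proportional to their lengths. A path of load greater than $\delta\rho$ meets none of them with probability less than $e^{-\delta m}=N^{-2}$. There are at most $N^2$ paths in $T$. So for some outcome, every such path meets a drawn strand.

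For each drawn strand, choose the smallest box that contains it in its interior. The required grid lines exist because every point of $T\sd Y$ is within distance $\sigma$ of a city. The sides of the box have length at most $\rho/p+4\eta$. Counting four sides and the median line, and allowing for rounding, we get
\begin{equation}\label{eq:boxes}
c(Z'\setminus Z)\le10m(\rho/p+4\eta).
\end{equation}
An outer wire has no vertex in the interior of a box, so it meets no drawn strand. Therefore \emph{every outer wire has load at most $\delta\rho$}.

\smallskip
\textit{Step 3: Choosing the frozen wires.}
Let $H$ be the set of edges outside $Z'$ that occur in $f$ or in $U$. As $f$ is tame, $H\setminus U$ is contained in the simple cycle $Y$. Cut $H\setminus U$ at the vertices of $X'\cup V(U)$, and call the resulting paths or cycles \textit{links}. All edges of a link have the same type. If a link ends at an interior vertex of a wire, then this wire has that type as well.

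Define a graph $\Gamma$ whose nodes are the holes and the outer wires. A wire is adjacent to the holes at its ends. Two wires are adjacent if they are neighbors, or if a link joins an interior vertex of one to an interior vertex of the other.

We claim that $\Gamma$ is planar. Take the plane graph formed by the spanning trees of the holes, the outer wires, and the links just mentioned. Subdivide every wire that is a single edge. The holes and the interiors of the wires are connected and pairwise disjoint, because $T$ is simple. Contract each of them to a node. The only edges at a hole are now the ends of outer wires. For any two consecutive ends, the edge between their wires can be drawn alongside these ends, through the corner between them. These new edges do not cross, which proves the claim.

The holes form a dominating set of $\Gamma$ of size at most $h$. Weight each outer wire by the number of cities in its interior, and each hole by zero. By Theorem~\ref{th:tw}, we can remove at most $k$ nodes and divide the rest into two non-adjacent parts, each with at most $2/3$ of the weight. We freeze the removed wires, and let the wires in the two parts form $U_3$ and $U_4$. This keeps neighbors together. By the choice of the median line, each of $U_1$ and $U_2$ has at most half of the open cities.

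Extend the sets $U_i$ to a partition $E_1,\dots,E_4$ of $H\setminus F^+$. Left links go to $E_1$ and right links to $E_2$. An outer link that ends at an interior vertex of an unfrozen wire goes to the class of that wire. This is consistent by the definition of $\Gamma$. All other outer links go to $E_3$. We obtain:
\begin{equation}\label{eq:sep}
\text{at a vertex outside $X'\cup V(F^+)$, all edges of $H$ lie in the same class $E_i$.}
\end{equation}

\textit{Step 4: Parity and cost.}
Let $R^+$ be the union of the strands that meet a wire of $F^+$. By Step~2, $c(R^+)\le k\delta\rho$. Put $g=f+R^+$. Outside $Z$, the edges of odd multiplicity in $g+U$ are those of $R\setminus R^+$, and none of them has a vertex on $F^+$. In particular, every edge of $F^+$ has odd multiplicity in $g$.

Let $g_i$ be the restriction of $g$ to $E_i$, and let $R_i=(R\setminus R^+)\cap E_i$. Then $\partial g_i=\partial U_i\sd\partial R_i$. A vertex of $\partial R_i$ outside $X'$ is not on $F^+$, so by \eqref{eq:sep} it belongs to $\partial(R\setminus R^+)$. With \eqref{eq:strands} we get $\partial R_i\subseteq X'\cup S\cup Q$. Within each hole, pair up the vertices of $\partial R_i$ except for at most one, and add paths in $Z'$ between the pairs to $g_i$. Call the result $f_i$, and put $S_i=\partial f_i\sd\partial U_i$.

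Then $|S_i|\le|S|+2p+h$, and $f_i$ satisfies (F1) for $I_i$. All edges of $f_i$ lie in $U_i\cup Z'\cup Y$, and $R(f_i)=R_i$. So $f_i$ meets the conditions for being tame. As $g$ contains $F^+$,
\[ \sum_{i=1}^4c_{Z'}(f_i)+c(F^+)\le c_{Z'}(g)\le c_Z(f)+c(R^+). \]
The multiplicities in $\sum_if_i+F^+$ and in $f$ have the same parity outside $R^+\cup Z'$. Hence the join used for merging satisfies $c_{Z'}(J)\le c(R^+)$. By \eqref{eq:par} and \eqref{eq:boxes},
\[ 2c(R^+)+2c(Z'\setminus Z)\le2k\delta\rho+\frac{20m\rho}{p}+80m\eta\le\frac{\alpha}{4t}\Big(\rho+\frac\sigma n\Big). \]
Inserting these bounds into \eqref{eq:merge} gives the claimed cost.

\smallskip
\textit{Step 5: Connectivity.}
Put $K_i=f_i\cup Z'\cup F'$ and $K=K_1\cup\dots\cup K_4$. Then $K$ contains $f\cup Z\cup F$. Let $D_i$ be the partition of $X'$ given by the components of $K_i$. Let $A'$ be the set of vertices of $X'$ that are connected to $A$ in $K$.

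By \eqref{eq:sep}, the vertices of $X'\cup V(F')$ cut any path of $K$ into segments that each lie in a single $K_i$. Furthermore, every vertex of $F'$ is connected to $X'$ within $F'$. This has two consequences.

First, $f_i$ satisfies (F2). Only the open cities of $I_i$ need to be checked. Such a city is open in $I$, so $K$ contains a path from it to $A$. The city is incident to $U_i$, so the part of this path up to its first vertex in $X'\cup V(F')$ lies in $K_i$. From there, $F'$ leads to a vertex of $X'$, which belongs to $A'$.

Second, two vertices of $X'$ that are connected in $K$ are joined by a chain of classes of $D_1,\dots,D_4$. Now merge arbitrary solutions $f'_i$ of the children, and add $Z\cup F$. The resulting graph contains $Z'$, $F'$ and all $f'_i$. It therefore connects any two vertices of $X'$ that are connected in $K$. In particular, it connects each class of $D$, and it connects every vertex of $A'$ to $A$. An open city of $I$ is either open in a child, or lies in $X'\cup V(F^+)$. In the first case it is connected to $A'$ by (F2). In the second case it lies in $A'$ or is connected to $A'$ through $F^+$. Hence the merged solution satisfies (F2) for $I$.
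\end{proof}

\subsection{The Improvement Step}\label{sec:improve}

Since $f$ is unknown, Algorithm~\ref{alg:solve} tries all splits.

\begin{algorithm}[htb]
\caption{Procedure \textsc{Solve}}\label{alg:solve}
\begin{algorithmic}[1]
\Require{A subproblem $I$.}
\If{$I$ has no open city}
\State \Return an optimal solution by Lemma~\ref{lem:base}, or failure if none exists.
\EndIf
\ForAll{splits of $I$}
\State Call \textsc{Solve} on the four children.
\State If all calls succeed, merge their solutions. Keep the result if (F2) holds.
\EndFor
\State \Return the cheapest solution kept, or failure if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:improve}
Let rational cities in the plane be given, no three collinear, together with a tour $x$ without crossings and $\alpha\in(0,1]$. In time $2^{\mathcal{O}(\alpha^{-3}\log^9(n/\alpha))}L^{\mathcal{O}(1)}$ one can compute a tour $x'$ without crossings such that
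\[ \ell(x')\le\ell(y)+\alpha\big(\ell(x\sd y)+1\big) \]
for every tour $y\ne x$ without crossings.
\end{theorem}
\begin{proof}
For every candidate $\sigma$, call \textsc{Solve} on the root. Take the returned solution of least cost, shortcut it to a tour, and remove crossings by 2-exchanges. This last step does not increase the length and ends after $\mathcal{O}(n^3)$ exchanges \cite{vls}.

A subproblem at depth $j$ has fewer than $(2/3)^jn$ open cities, so the depth is at most $t$. It has at most $1+jm$ holes and $|S|\le j(2p+h)$. Thus splits are defined wherever they are used. Counting the four choices, the number of splits of a subproblem is at most
\[ N^{\mathcal{O}(m+k+t(p+h))}\cdot2^{h+2k}\cdot h^{\mathcal{O}(h)}=2^{\mathcal{O}(q^8/\alpha^3)}. \]
Together with $t=\mathcal{O}(q)$ and Lemma~\ref{lem:base}, this gives the running time.

Now fix $y$ and the corresponding $\sigma$. We claim that if a subproblem at depth $j$ has $\nu$ open cities and a tame solution $f$, then \textsc{Solve} returns a solution of cost at most
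\[ c_Z(f)+(t-j)\frac{\alpha}{4t}\Big(c(R(f))+\frac{\nu\sigma}{n}\Big). \]
For $\nu=0$ this follows from Lemma~\ref{lem:base}. For $\nu\ge1$ it follows from Lemma~\ref{lem:split} by induction, since both the changed edges and the open cities of the children are disjoint subsets of those of the parent. At the root, with $f=Y$, the cost is at most
\[ c(Y)+\frac\alpha4\big(c(T\sd Y)+\sigma\big)\le\ell(y)+\alpha+\alpha W. \qedhere \]
\end{proof}

\subsection{General Algorithm}\label{sec:algo}

We return to arbitrary cities with integer coordinates, and apply the improvement step repeatedly.

\begin{theorem}\label{th:main}
Let cities in the plane and rational $\eps,\la_0\in(0,1]$ be given, and put $\alpha=\eps\la_0/36$. A deterministic algorithm computes, in time $2^{\mathcal{O}(\alpha^{-3}\log^9(n/\alpha))}L^{\mathcal{O}(1)}$, a single tour $x$ such that
\begin{itemize}
\item $\reg(x,\la)\le(2+\eps)\,\reg^*(\la)$ for every $\la\in[\la_0,1]$, and
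\item $x$ is a $(2+\eps)$-approximate solution of (C) for every weight function with mean size at least $\la_0$.
\end{itemize}
\end{theorem}
\begin{proof}
Move the $i$th city by $\tau\cdot(i,i^2)$, where $0<\tau\le\alpha/(8n^3)$. Collinearity of three cities is a quadratic equation in $\tau$ with nonzero leading coefficient. So among any $n^3$ values of $\tau$ we find one for which no three cities are collinear. Let $\ell$ denote lengths after the move. For each edge, $\ell$ and $\hc$ differ by at most $\alpha/(2n)$. Let $y$ be an $\ell$-shortest tour. It has no crossings, and $\gap(y)\le\alpha$.

Start with any tour $x^0$ without crossings, and obtain $x^{j+1}$ from $x^j$ by Theorem~\ref{th:improve}. Put $g_j=\ell(x^j)-\ell(y)$ and $d_j=\ell(x^j\sd y)$. Suppose that $g_j>4\alpha d_j$. Then $x^j\ne y$. Distinct tours differ in at least four edges, so $d_j\ge1$. It follows that $g_j>\alpha$ and $g_{j+1}\le2\alpha d_j<g_j/2$. Hence, within $\mathcal{O}(L+\log(1/\alpha))$ iterations, some index $j$ has $g_j\le4\alpha d_j$.

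We run this many iterations. We return an iterate $x$ whose nominal cost is smallest up to an error of $\alpha$. Then $\gap(x^j)\le g_j+\alpha$ and $\gap(x)\le g_j+2\alpha$. There are two cases.
\begin{itemize}
\item If $x^j\ne y$, put $z=x^j$, $z'=y$ and $d=\hc(z\sd z')\ge4$. As $d_j\le d+1$, the gaps of $x$, $z$ and $z'$ are at most $4\alpha(d+1)+2\alpha\le6\alpha d$.
\item If $x^j=y$, then $\gap(x)\le2\alpha$. Put $z=x$ and $z'=\hat x$. Either $x=\hat x$ and all three gaps are zero, or $\hc(z\sd z')\ge4$.
\end{itemize}
In both cases Lemma~\ref{lem:regret} applies, as $\beta=6\alpha$. A point mass at $\la$ gives the first claim. The measure with density $w$ gives the second, since $\int_0^1 w(\la)\reg^*(\la)\,d\la$ is a lower bound for (C).
\end{proof}

Note that the theorem covers $w=1$, although this weight function includes arbitrarily small sizes. Choosing $\la_0\le(\gamma-1)/(\gamma+1)$ gives the following consequence.

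\begin{corollary}
For every fixed $\gamma>1$, an optimal tour of a $\gamma$-stable instance of the Euclidean TSP in the plane can be computed in time $2^{\mathcal{O}(\log^9n)}L^{\mathcal{O}(1)}$.
\end{corollary}

\section{Compromise Solutions in Three Dimensions}\label{sec:space}

In $\R^3$, long unchanged paths can connect local changes in an arbitrary pattern. To turn this into a hardness proof, we use the following result. It was stated as Hypothesis~1 in \cite{fks} and proved by Paradise.

\begin{theorem}[\cite{paradise}]\label{th:pcp}
There are constants $B,s>0$ such that every language in NP has a randomized polynomial-time reduction to CNF formulas with the following properties. Each clause has at most $B$ variables, and each variable occurs in at most $B$ clauses. No-instances give unsatisfiable formulas. With at least inverse polynomial probability, a yes-instance gives a \emph{stable} formula: it has exactly one satisfying assignment $a^*$, and every assignment that differs from $a^*$ in a fraction $\varphi$ of the variables violates a fraction of at least $s\varphi$ of the clauses.
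\end{theorem}

As in \cite{ips}, our cities will form an induced subgraph of the integer lattice. Here we also perturb them slightly. All constants in this section depend only on $B$ and $s$.

\begin{theorem}\label{th:hard}
There is a constant $\la_1>0$ with the following property. Fix a size $\la\le\la_1$, or a weight function that vanishes outside $[0,\la_1]$. Suppose that an algorithm approximates the min-max regret problem, or (C), for cities in $\R^3$ within some finite factor. If it runs in polynomial time, then $\mathrm{NP}=\mathrm{RP}$. If it runs in quasi-polynomial time, then NP has randomized quasi-polynomial algorithms.
\end{theorem}
\begin{proof}
\textit{Step 1: An exact cover instance.}
Given a formula from Theorem~\ref{th:pcp}, create three elements for each variable, three for each clause, and one for each occurrence of a variable in a clause. A variable has two sets. The set for the value false consists of its three elements. The set for the value true also contains all its occurrences. A clause has one set for each satisfying assignment of its variables. This set consists of the three elements of the clause and of the occurrences in the clause whose variable is false. All sets have bounded size, and at least three elements. Exact covers correspond to satisfying assignments.

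Suppose that the formula is stable, and let $\cA^*$ be the exact cover. Let $\cA$ be a family of sets that covers all but $e$ elements exactly once. We claim that
\begin{equation}\label{eq:cover}
|\cA\sd\cA^*|=\mathcal{O}(e).
\end{equation}
For all but $e$ variables, $\cA$ contains exactly one of the two sets. This defines an assignment $a$, which we complete arbitrarily. For all but $\mathcal{O}(e)$ clauses, the elements of the clause, of its occurrences and of its variables are covered exactly once. Such a clause has exactly one set in $\cA$, and this set agrees with $a$. So $a$ violates $\mathcal{O}(e)$ clauses. In a stable formula every variable occurs, so there are at most $B$ times as many variables as clauses. Hence $a$ differs from $a^*$ in $\mathcal{O}(e)$ variables, which proves \eqref{eq:cover}.

\smallskip
\textit{Step 2: The cities.}
For each set $P$, create a \textit{junction}. It is the cycle of the $2(|P|+1)$ lattice points on the boundary of a $(|P|-1)\times2$ rectangle at height zero. Its edges are alternately called \textit{tips} and \textit{bridges}. One tip is assigned to each element of $P$, and one to an additional root object. The vertices of the junction are alternately \textit{upper} and \textit{lower ports}, so every tip has one of each. If an element or the root has an odd number of tips, we give it a dummy tip. This is a single point at height zero that is both an upper and a lower port. All rectangles and dummy tips are placed in a row, at distance ten from each other.

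For each element and for the root, arrange its tips cyclically. Join consecutive tips by \textit{cables}, alternately at their upper and at their lower ports. This gives one cycle, the \textit{loop} of the element or root.

The $i$th cable runs vertically from its two ports to height $2i$ if they are upper, and to height $-2i$ if they are lower. At this height it follows a shortest lattice path among those that avoid the vertical lines through the other ports of the same kind, and all lattice neighbors of these lines. Such a path exists: ports of the same kind are not adjacent, and from each port one can step outward, away from its rectangle. Two of the points used are at distance one exactly if they are consecutive on a junction or a cable. All other distances are at least $\sqrt2$. The number of points is polynomial.

Finally, let $\theta>0$ be a small rational constant. For each tip of an element in a junction, take an endpoint that is not a corner of the rectangle, and move it by $\theta$ toward the other endpoint. This shortens the tip by $\theta$ and lengthens a bridge by $\theta$. So the bridges of the junction of $P$ are longer than its tips by $2\theta|P|$ in total. No distance changes by more than $2\theta$. The resulting points are the cities. They can be scaled to have integer coordinates.

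\smallskip
\textit{Step 3: Stable formulas give regret zero.}
The loops partition the cities. To \textit{switch} a junction means to replace its tips by its bridges. If the tips lie on distinct cycles, this joins these cycles into one. Hence switching the junctions of $\cA^*$ gives a tour $x^*$.

Let $y$ be any tour, and let $b$ be the number of its \textit{jumps}, i.e., of its edges that belong to no junction or cable. Every cable edge has an endpoint with only two lattice neighbors among the cities. If no jump ends there, then $y$ uses both edges at this point. So $y$ misses at most $4b$ cable edges.

Call a junction \textit{clean} if no jump ends at one of its vertices or at an adjacent cable vertex. All but $2b$ junctions are clean. At a clean junction, $y$ uses all incident cable edges. It therefore uses a perfect matching of the junction, that is, either all tips or all bridges. Let $\cA$ be the family of sets whose junction is clean and has its bridges in $y$.

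If an element is not covered by $\cA$, then its loop contains a cable edge missed by $y$, or meets a junction that is not clean. Otherwise this loop would be a subtour of $y$. Hence $\mathcal{O}(b)$ elements are uncovered. Let $o$ be the number of elements covered more than once. Then
\[ \sum_{P\in\cA}|P|-\sum_{P\in\cA^*}|P|\ge o-\mathcal{O}(b). \]
All tours have the same number of edges, so we may subtract one from every edge length when comparing them. A jump then contributes at least $\sqrt2-1-2\theta$, and any other edge at most $2\theta$ in absolute value. For small enough $\theta$ we obtain
\[ \hc(y)-\hc(x^*)\ge(\sqrt2-1)b+2\theta o-\mathcal{O}(\theta b)\ge\frac b4+2\theta o. \]

An edge of $x^*\setminus y$ is a missed cable edge, or lies in a junction that is not clean, or lies in a junction of $\cA\sd\cA^*$. By \eqref{eq:cover}, $\hc(x^*\setminus y)=\mathcal{O}(b+o)$. So there is a constant $C$ with
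\[ \hc(x^*\sd y)=2\hc(x^*\setminus y)+\hc(y)-\hc(x^*)\le C\big(\hc(y)-\hc(x^*)\big)\quad\text{for all }y\in\X. \]
Put $\la_1=1/C$. By \eqref{eq:reg}, $x^*$ has regret zero for all $\la\le\la_1$. Every other tour is strictly longer than $x^*$, and so has positive regret for every size.

Thus, for a stable formula, an algorithm with a finite approximation factor must return $x^*$. We read off an assignment from the returned tour and accept only if it satisfies the formula. Polynomially many repetitions of the reduction in Theorem~\ref{th:pcp} complete the proof.
\end{proof}

The instances obtained from stable formulas are $\gamma$-stable for every $\gamma<(1+\la_1)/(1-\la_1)$. So, for some constant $\gamma>1$, solving $\gamma$-stable instances in $\R^3$ is hard under the same assumptions.

\section{Conclusion}\label{sec:conc}

NP-hardness of the nominal problem need not prevent the approximation of regret once the uncertainty has a positive relative size. For the TSP in the plane, one tour can be computed in quasi-polynomial time that is $(2+\eps)$-approximate for all sizes above a fixed bound, and for the compromise objective. In three dimensions, no factor is possible for small constant sizes, although the nominal problem has a polynomial-time approximation scheme in both cases.

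The algorithm is not practical, and we have not tried to optimize its exponent. Whether polynomial time can be reached in the plane remains open. Our recursion incurs a loss on each of logarithmically many levels, and it therefore uses separators of polylogarithmic size. We also leave open whether the factor $2$ can be improved, and whether the result extends to the metrics of planar graphs, where a replacement for the boxes would be needed.

\begin{thebibliography}{99}

\bibitem{aw} A.~Adamaszek and A.~Wiese. Approximation schemes for maximum weight independent set of rectangles. In \textit{Proc.\ FOCS}, 2013.

\bibitem{abfkn} J.~Alber, H.~L. Bodlaender, H.~Fernau, T.~Kloks, and R.~Niedermeier. Fixed parameter algorithms for dominating set and related problems on planar graphs. \textit{Algorithmica}, 33(4):461--493, 2002.

\bibitem{aabcd} H.~Angelidakis, P.~Awasthi, A.~Blum, V.~Chatziafratis, and C.~Dan. Bilu--Linial stability, certified algorithms and the independent set problem. In \textit{Proc.\ ESA}, 2019.

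\bibitem{arora} S.~Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \textit{Journal of the ACM}, 45(5):753--782, 1998.

\bibitem{bl} Y.~Bilu and N.~Linial. Are stable instances easy? \textit{Combinatorics, Probability and Computing}, 21(5):643--660, 2012.

\bibitem{compromise} A.~Chassein and M.~Goerigk. Compromise solutions for robust combinatorial optimization with variable-sized uncertainty. arXiv:1610.05127, 2016.

\bibitem{variable} A.~Chassein and M.~Goerigk. Variable-sized uncertainty and inverse problems in robust optimization. arXiv:1606.07380, 2016.

\bibitem{cygan} M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \textit{Parameterized Algorithms}. Springer, 2015.

\bibitem{ej} J.~Edmonds and E.~L. Johnson. Matching, Euler tours and the Chinese postman. \textit{Mathematical Programming}, 5:88--124, 1973.

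\bibitem{fks} Z.~Friggstad, K.~Khodamoradi, and M.~R. Salavatipour. Exact algorithms and lower bounds for stable instances of Euclidean $k$-means. In \textit{Proc.\ SODA}, 2019. arXiv:1807.05443.

\bibitem{gmp} A.~Ganesh, B.~M. Maggs, and D.~Panigrahi. Robust algorithms for TSP and Steiner tree. In \textit{Proc.\ ICALP}, 2020. arXiv:2005.08137.

\bibitem{hw} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \textit{Discrete \& Computational Geometry}, 2:127--151, 1987.

\bibitem{ips} A.~Itai, C.~H. Papadimitriou, and J.~L. Szwarcfiter. Hamilton paths in grid graphs. \textit{SIAM Journal on Computing}, 11(4):676--686, 1982.

\bibitem{karp} R.~M. Karp. Probabilistic analysis of partitioning algorithms for the traveling-salesman problem in the plane. \textit{Mathematics of Operations Research}, 2(3):209--224, 1977.

\bibitem{kz06} A.~Kasperski and P.~Zieli\'nski. An approximation algorithm for interval data minmax regret combinatorial optimization problems. \textit{Information Processing Letters}, 97:177--180, 2006.

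\bibitem{kz26} A.~Kasperski and P.~Zieli\'nski. Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935, 2026.

\bibitem{vls} J.~van Leeuwen and A.~A. Schoone. Untangling a traveling salesman tour in the plane. In \textit{Proc.\ WG}, 1981.

\bibitem{mm} K.~Makarychev and Y.~Makarychev. Certified algorithms: Worst-case analysis and beyond. In \textit{Proc.\ ITCS}, 2020.

\bibitem{mssw} M.~Mihal\'ak, M.~Sch\"ongens, R.~\v{S}r\'amek, and P.~Widmayer. On the complexity of the metric TSP under stability considerations. In \textit{Proc.\ SOFSEM}, 2011.

\bibitem{mitchell} J.~S.~B. Mitchell. Guillotine subdivisions approximate polygonal subdivisions: A simple polynomial-time approximation scheme for geometric TSP, $k$-MST, and related problems. \textit{SIAM Journal on Computing}, 28(4):1298--1309, 1999.

\bibitem{mbmg} R.~Montemanni, J.~Barta, M.~Mastrolilli, and L.~M. Gambardella. The robust traveling salesman problem with interval data. \textit{Transportation Science}, 41(3):366--381, 2007.

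\bibitem{papa} C.~H. Papadimitriou. The Euclidean travelling salesman problem is NP-complete. \textit{Theoretical Computer Science}, 4(3):237--244, 1977.

\bibitem{paradise} O.~Paradise. Smooth and strong PCPs. \textit{Computational Complexity}, 30, article 1, 2021.

\end{thebibliography}

\end{document}
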